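# The Critical Centering Error of Cutting Plane Methods from Weighted Analytic Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how inexact the centers of a cutting plane method for convex feasibility problems in $\mathbb{R}^m$, $m\ge 2$, are allowed to be. The method chooses weights on the inequalities it has collected. It then queries the oracle, and cuts, at an arbitrary interior point where the weighted geometric mean of the slacks is at least $\exp(-\tau)$ times its maximum. We show that some rule for choosing the weights guarantees termination on every problem with nonempty interior if and only if
$$\tau<\tau_m=\frac1{m-1}-\frac1m+\frac1{m+1}-\cdots .$$
The proof rests on a sharp logarithmic inequality for nonsymmetric matrices of rank $m$, which also yields an extremal characterization of ellipsoids. When the weights are required to be equal, we only locate the critical error between $1/(2m(m+1)^2)$ and $\tau_m$.

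**Keywords:** Convex feasibility problem, weighted analytic center, max-potential, cutting planes, Welch bound.

**AMS subject classification:** 90C25, 90C60, 52A40.

## 1 Introduction

We are concerned with locating an interior point of a convex set $\Gamma\subset\mathbb{R}^m$, $m\ge2$, which lies in the cube $\Omega^0=[0,1]^m$ and contains a ball of radius $\epsilon>0$. Our only access to $\Gamma$ is a **separating oracle**. Given $\bar y$, it either confirms that $\bar y\in\mathrm{int}(\Gamma)$ or returns a unit vector $a$ such that $a^Ty\le a^T\bar y$ on $\Gamma$.

A cutting plane method collects these inequalities and queries a center of the polytope they define. Levin [13] used the center of gravity, Tarasov, Khachiyan and Erlikh [18] the center of the largest inscribed ellipsoid, and Vaidya [19] the volumetric center. For later developments see Lee, Sidford and Wong [12] and Obozov and Gasnikov [15]. The analytic center, which maximizes the product of the slacks, was studied by Atkinson and Vaidya [1], Nesterov [14], and Goffin, Luo and Ye [6]. Every interior point of a polytope maximizes some *weighted* product of the slacks, so each of these centers is a weighted analytic center.

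Centers are computed only approximately. Goffin, Luo and Ye [6] proved that the analytic center method remains a fully polynomial approximation scheme if the centering residual is below a small constant $\eta$. Their condition keeps the logarithmic potential within $\eta^2/(1-\eta^2)$ of the max-potential, whatever the number $n$ of inequalities [6, Lemma 2.1]. The geometric mean of the slacks is thus maximized to a relative error $O(1/n)$, which vanishes as the algorithm proceeds. The later analyses known to us, such as [7, 8, 21], also work with exact centers or within the region of fast convergence of Newton's method.

This suggests a question that does not seem to have been raised: how large a *fixed* relative error can be allowed? Suppose that the method chooses the weights, and that all it knows about the query point is that its weighted geometric mean slack is at least $\exp(-\tau)$ times the maximum. Methods that retain $O(m)$ inequalities [12, 19] suggest that a small multiple of $1/m$ is safe. They do not tell us where convergence is lost.

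In this paper, we show that it is lost exactly at
$$\tau_m=\sum_{l=0}^\infty\frac{(-1)^l}{m-1+l}.\tag{1.1}$$
Thus $\tau_2=\ln2$, $\tau_3=1-\ln2$, and $\tau_m\sim1/(2m)$. In the plane, any fixed fraction of the maximum greater than one half is enough, and one half is not.

If $\tau\ge\tau_m$, every weighting rule can fail to terminate when $\Gamma$ is a ball. If $\tau<\tau_m$, a suitable rule needs $O(\ln(1/\epsilon))$ oracle calls. The constant depends on $m$ and $\tau$, and our estimate of it is exponential in $m$. For $\tau\le0.3/m$ we obtain $O(m\ln(1/\epsilon))$ calls. A random rule that never inspects the inequalities also terminates almost surely for every $\tau<\tau_m$. For the equal weights of [6] we prove termination when $\tau<1/(2m(m+1)^2)$, so that the loss of potential may grow linearly with $n$.

The main tool is a logarithmic inequality of the kind proved by Welch [20] and Sidelnikov [16] for Gram matrices. We need it for matrices of rank $m$ that are neither symmetric nor positive semidefinite. For such matrices the quadratic bound is classical, and Glazyrin and Park [5] have bounded sums of $p$th powers with $1\le p<2$. We have not found the logarithmic inequality in the literature. It also shows that, among convex bodies, ellipsoids alone attain the constant $\tau_m$.

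## 2 Preliminaries

Let $\Omega\subset\mathbb{R}^m$ be a convex body, that is, a compact convex set with nonempty interior. Let
$$s_j(y)=c_j-a_j^Ty,\qquad a_j\ne0,\qquad j=1,\dots,n,$$
be nonnegative on $\Omega$, and hence positive on its interior. We call these functions *columns*. Unless we say so, they need not describe $\Omega$.

A *weight vector* is a vector $w\ge0$ with $\sum_jw_j=1$. In all weighted sums, terms of weight zero are omitted. The potential, the max-potential and the gap are
$$\phi_w(y)=\sum_jw_j\ln s_j(y),\qquad P_w=\max_{y\in\Omega}\phi_w(y),\qquad \gamma_w(y)=P_w-\phi_w(y).$$
A maximizer $z$ is a *center* for $w$. A point $y\in\mathrm{int}(\Omega)$ with $\gamma_w(y)\le\tau$ is a *$\tau$-center*. The gap is unaffected by affine changes of variables and by positive rescaling of the columns.

For $t<1$ let
$$g(t)=-t-\ln(1-t)=t^2\int_0^1\frac{x\,dx}{1-xt}.$$
This function is convex, and positive except at $0$. The integral increases with $t$, so for $R>0$
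$$g(t)\ge \frac{t^2}{R^2}\,g(-R)\qquad(-R\le t<1).\tag{2.1}$$

**Lemma 2.1** *Let $z$ be a center for $w$.*

*i) For $y\in\Omega$, $\ \sum_jw_js_j(y)/s_j(z)\le1$.*

*ii) For $y\in\mathrm{int}(\Omega)$, $\ \gamma_w(y)\ge\sum_jw_j\,g(1-s_j(y)/s_j(z))$.*

**Proof.** Part (i) is the optimality condition $\nabla\phi_w(z)^T(y-z)\le0$. With $t_j=1-s_j(y)/s_j(z)$ we have $\gamma_w(y)=\sum_jw_jg(t_j)+\sum_jw_jt_j$, and the last sum is nonnegative by (i). **Q.E.D.**

Let $u$ be uniformly distributed on the unit sphere of $\mathbb{R}^m$. Put $\kappa_l=\mathbb{E}\,u_1^l$, which is zero for odd $l$, and
$$f(r)=-\mathbb{E}\ln(1-ru_1)=\sum_{l\ge2}\frac{\kappa_lr^l}{l},\qquad 0\le r\le1.$$

**Lemma 2.2** *The function $f$ increases continuously and strictly from $f(0)=0$ to $f(1)=\tau_m$.*

**Proof.** By symmetry $f(r)=-\frac12\mathbb{E}\ln(1-r^2u_1^2)$. Monotone convergence justifies the series on all of $[0,1]$, so only $f(1)$ remains to be computed. The variable $1-u_1^2$ has the beta distribution with parameters $(m-1)/2$ and $1/2$. Hence, with $\psi$ the digamma function,
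$$f(1)=\frac12\Big(\psi\big(\tfrac m2\big)-\psi\big(\tfrac{m-1}2\big)\Big)=\sum_{l\ge0}\Big(\frac1{2l+m-1}-\frac1{2l+m}\Big)=\tau_m.$$
**Q.E.D.**

We shall use four classical facts.

- **Knaster, Kuratowski and Mazurkiewicz [11].** Let $C_1,\dots,C_n$ be closed sets of weight vectors. If every weight vector $w$ lies in some $C_j$ with $w_j>0$, then the $C_j$ have a common point.
- **Grünbaum [9].** A closed halfspace containing the center of gravity of a convex body contains at least a fraction $\exp(-1)>1/3$ of its volume.
- **Minkowski and Radon (see [3]).** If a convex body $K\subset\mathbb{R}^m$ has center of gravity $b$, then $K-b\subset-m(K-b)$.
- **John [10] (see also [2]).** Suppose that the unit ball is the ellipsoid of largest volume in the polytope $\{y:s_j(y)\ge0\ \forall j\}$, where $\|a_j\|=1$. Then some weight vector supported on $\{j:c_j=1\}$ satisfies
$$\sum_jw_ja_j=0,\qquad m\sum_jw_ja_ja_j^T=I.\tag{2.2}$$

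## 3 An Inequality for Matrices of Rank m

Fix a positive weight vector $w$, and write $\langle F_{ij}\rangle=\sum_{i,j}w_iw_jF_{ij}$. We want a lower bound on $\langle g(T_{ij})\rangle$ for a matrix $T$ of rank at most $m$. For a Gram matrix, $g$ can be expanded in a power series and each term bounded separately. For general $T$ the odd terms may be negative and the series may diverge. The next lemma reduces the general case to that of a Gram matrix. As in John's theorem and in Forster [4], we normalize by means of an extremal problem. Here the transformations are those preserving an indefinite form.

**Lemma 3.1** *Let $T$ be a real $n\times n$ matrix of rank at most $m$ with all entries less than $1$. There are $x_1,\dots,x_n\in\mathbb{R}^m$ with $T_{ii}\le\|x_i\|^2<1$ such that*
$$\langle g(T_{ij})\rangle\ \ge\ \langle g(x_i^Tx_j)\rangle+\Big\langle g\Big(\frac{T_{ij}-x_i^Tx_j}{1-x_i^Tx_j}\Big)\Big\rangle .$$

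**Proof.** Consider all families $p_i,q_i\in\mathbb{R}^m$ such that
$$\tfrac12(T_{ij}+T_{ji})=p_i^Tp_j-q_i^Tq_j\qquad\text{for all }i,j.\tag{3.1}$$
One exists: write $T_{ij}=h_i^Td_j$ with $h_i,d_j\in\mathbb{R}^m$, and take $p_i=(h_i+d_i)/2$, $q_i=(h_i-d_i)/2$. Choose a family that minimizes
$$\sum_iw_i\rho_i,\qquad\rho_i=\sqrt{1+\|q_i\|^2}.$$
The minimum is attained, because $w>0$ and $\|p_i\|^2=T_{ii}+\|q_i\|^2$ make the sublevel sets compact. Let $x_i=p_i/\rho_i$. Then
$$\|x_i\|^2=\frac{T_{ii}+\|q_i\|^2}{1+\|q_i\|^2}\in[T_{ii},1).$$

Fix two coordinates $\alpha,\beta$. For every $i$, replace the pair $(p_{i\alpha},q_{i\beta})$ by
$$(p_{i\alpha}\cosh t+q_{i\beta}\sinh t,\ \ p_{i\alpha}\sinh t+q_{i\beta}\cosh t).$$
This preserves (3.1). The derivative of the objective at $t=0$ is $\sum_iw_ix_{i\alpha}q_{i\beta}$, and it must vanish. Thus
$$\sum_iw_ix_iq_i^T=0.\tag{3.2}$$

Now put
$$S_{ij}=1-T_{ij},\qquad D_{ij}=\tfrac12(S_{ij}+S_{ji}),\qquad W_{ij}=1-x_i^Tx_j,\qquad H_{ij}=\rho_i\rho_j-1-q_i^Tq_j.$$
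By (3.1), $D_{ij}=\rho_i\rho_jW_{ij}-H_{ij}$. The Cauchy–Schwarz inequality gives $H_{ij}\ge0$, and we also have $1/W_{ij}\ge1+x_i^Tx_j$. Therefore
$$\begin{aligned}
\frac{D_{ij}}{W_{ij}}&\le\rho_i\rho_j-H_{ij}(1+x_i^Tx_j)\\
&=1+q_i^Tq_j-p_i^Tp_j+(1+q_i^Tq_j)\,x_i^Tx_j\\
&=D_{ij}+x_i^Tx_j+(q_i^Tq_j)(x_i^Tx_j).
\end{aligned}$$
The average of the last term is the squared Frobenius norm of the matrix in (3.2), which is zero. Since $W$ is symmetric, it follows that
$$\langle S_{ij}/W_{ij}\rangle=\langle D_{ij}/W_{ij}\rangle\le\langle S_{ij}\rangle+\langle x_i^Tx_j\rangle.\tag{3.3}$$
Finally, the definition of $g$ gives the identity
$$g(T_{ij})=g(x_i^Tx_j)+g\Big(1-\frac{S_{ij}}{W_{ij}}\Big)+\Big(S_{ij}+x_i^Tx_j-\frac{S_{ij}}{W_{ij}}\Big).$$
Averaging it and using (3.3) proves the lemma. **Q.E.D.**

**Theorem 3.1** *Let $T$ be as in Lemma 3.1, and let $\sum_iw_iT_{ii}\ge r\ge0$. Then*
$$\langle g(T_{ij})\rangle\ge f(r).$$
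*More precisely, with the vectors of Lemma 3.1, the tensors $X_l=\sum_iw_ix_i^{\otimes l}$ and $U_l=\mathbb{E}\,u^{\otimes l}$ satisfy*
$$\langle g(T_{ij})\rangle-f(r)\ \ge\ \sum_{l\ge2}\frac{\|X_l-r^{l/2}U_l\|^2}{l}+\Big\langle g\Big(\frac{T_{ij}-x_i^Tx_j}{1-x_i^Tx_j}\Big)\Big\rangle.\tag{3.4}$$

**Proof.** We follow the tensor proof of Sidelnikov's inequality (see Tan [17]). Since $\|x_i\|<1$,
$$\langle g(x_i^Tx_j)\rangle=\sum_{l\ge2}\frac{\|X_l\|^2}{l}.$$
For even $l$ we have $\|U_l\|^2=\kappa_l$. Also, by Jensen's inequality and $\sum_iw_i\|x_i\|^2\ge r$,
$$X_l\cdot U_l=\kappa_l\sum_iw_i\|x_i\|^l\ge\kappa_lr^{l/2}.$$
Hence $\|X_l\|^2\ge\kappa_lr^l+\|X_l-r^{l/2}U_l\|^2$. For odd $l$ the same holds because $U_l=0$. Divide by $l$, sum, and apply Lemma 3.1. **Q.E.D.**

The bound is best possible for every $r<1$. It is approached by $T_{ij}=ru_i^Tu_j$ with equal weights, as the points $u_i$ become uniformly distributed on the sphere.

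## 4 Level Sets of the Potential

We now choose weights that keep the approximate centers away from all the hyperplanes at once. Fix $b\in\mathrm{int}(\Omega)$ and $0<r<1$, and let
$$Z_j=\{y\in\mathrm{int}(\Omega):s_j(y)\le(1-r)s_j(b)\}.$$

**Lemma 4.1** *For every real $\lambda$, at least one of the following holds.*

*i) Some weight vector $w$ has $\gamma_w\ge\lambda$ on $Z_1\cup\dots\cup Z_n$.*

*ii) There are a weight vector $w$, with support $J$ and center $z$, and points $y_j\in Z_j$, $j\in J$, such that the matrix*
$$T_{ij}=1-\frac{s_i(y_j)}{s_i(z)}=\frac{a_i^T(y_j-z)}{s_i(z)},\qquad i,j\in J,\tag{4.1}$$
*satisfies the hypotheses of Theorem 3.1 and has $\langle g(T_{ij})\rangle<\lambda$.*

**Proof.** Let $C_j=\{w:\gamma_w(y)\ge\lambda\text{ for all }y\in Z_j\}$. With the convention $0^0=1$, the product $\prod_js_j(y)^{w_j}$ is upper semicontinuous in $(w,y)$. As $\Omega$ is compact, $P_w$ is upper semicontinuous in $w$. For an interior point $y$, $\phi_w(y)$ is linear in $w$. Hence each $C_j$ is closed.

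If every $w$ lies in some $C_j$ with $w_j>0$, the lemma of Knaster, Kuratowski and Mazurkiewicz gives (i). Otherwise there are a weight vector $w$ and, for each $j$ in its support, a point $y_j\in Z_j$ with $\gamma_w(y_j)<\lambda$. The matrix (4.1) has rank at most $m$ and entries less than $1$. By the two parts of Lemma 2.1,
$$\sum_jw_jT_{jj}\ge1-(1-r)\sum_jw_j\frac{s_j(b)}{s_j(z)}\ge r,\qquad\langle g(T_{ij})\rangle\le\sum_jw_j\gamma_w(y_j)<\lambda.$$
**Q.E.D.**

**Theorem 4.1** *For every $b\in\mathrm{int}(\Omega)$ and $0<r<1$ there is a weight vector $w$ such that each $y\in\mathrm{int}(\Omega)$ with $\gamma_w(y)<f(r)$ satisfies*
$$s_j(y)>(1-r)s_j(b),\qquad j=1,\dots,n.$$

**Proof.** Take $\lambda=f(r)$ in Lemma 4.1. Theorem 3.1 excludes (ii). **Q.E.D.**

The next lemma limits what weights can achieve.

**Lemma 4.2** *Let $B\subset\Omega$ be a closed ball and $z\in\mathrm{int}(B)$. For every weight vector $w$ there is a point $y\in\partial B$ at which all the columns are positive and*
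$$\phi_w(y)\ge\phi_w(z)-\tau_m.$$

**Proof.** We may take $B$ to be the unit ball. Consider the projective map
$$Y(u)=\frac{z+Ru}{1+z^Tu},\qquad R=\big((1-\|z\|^2)I+zz^T\big)^{1/2}.$$
Since $Rz=z$, we have $\|z+Ru\|^2=(1+z^Tu)^2$ for $\|u\|=1$. Thus $Y$ maps the unit sphere into itself.

The function $(1+z^Tu)\,s_j(Y(u))$ is affine in $u$, is nonnegative on the sphere, and equals $s_j(z)$ at $u=0$. It can therefore be written as $s_j(z)(1-v_j^Tu)$ with $\|v_j\|\le1$. For uniformly distributed $u$,
$$\mathbb{E}\ln s_j(Y(u))=\ln s_j(z)-f(\|v_j\|)+f(\|z\|)\ge\ln s_j(z)-\tau_m.$$
Hence $\phi_w(Y(u))\ge\phi_w(z)-\tau_m$ with positive probability. Each column vanishes at no more than one point of the sphere, so all of them are positive at $Y(u)$ almost surely. **Q.E.D.**

These results have a purely geometric form, which is not needed for the algorithm but identifies its worst case. For a convex body $K$ define the affine invariant
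$$\tau(K)=\sup\Big(\max_K\phi_w-\max_{\partial K}\phi_w\Big)\in[0,\infty].$$
The supremum is over all finite systems of columns nonnegative on $K$ and all weight vectors.

**Theorem 4.2** *Every convex body $K\subset\mathbb{R}^m$ has $\tau(K)\ge\tau_m$. Equality holds if and only if $K$ is an ellipsoid.*

**Proof.** Fix $b\in\mathrm{int}(K)$, and let $0<r<1$. By compactness there are finitely many columns, given by supporting hyperplanes of $K$ with $\|a_j\|=1$, such that each $y\in\partial K$ has $s_j(y)<(1-r)s_j(b)$ for some $j$. Take $\Omega=K$. Then $\partial K$ lies in the closure of $\bigcup_jZ_j$, so alternative (i) of Lemma 4.1 implies $\tau(K)\ge\lambda$. That alternative holds for $\lambda=f(r)$, and $r\to1$ gives $\tau(K)\ge\tau_m$. For ellipsoids, Lemma 4.2 gives the reverse inequality.

Suppose now that $\tau(K)=\tau_m$. For $\lambda=\tau_m+1-r$ alternative (i) fails, so (ii) supplies $w$, $z$, $y_j$ and $T$, and Lemma 3.1 supplies vectors $x_j$. Let $r\to1$ along a sequence. The right side of (3.4) then tends to zero, which has two consequences.

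First, $X_l\to U_l$ for every $l\ge2$. Consider the measures with mass $w_j$ at $x_j$. Any weak limit of them is carried by the unit sphere, because $\mathrm{tr}\,U_2=1$. It has the same moments as $u$ of all orders $l\ge2$, and also of order one, since $x=x\|x\|^2$ on the sphere. So these measures converge weakly to the uniform distribution.

Second, for every $\delta>0$, convexity of $g$ gives a constant $C_\delta$ with $|t|\le\delta+C_\delta g(t)$ for all $t<1$. As $0<1-x_i^Tx_j\le2$, we obtain
$$\langle|T_{ij}-x_i^Tx_j|\rangle\to0.$$

Let $\Lambda=m\sum_iw_ix_ia_i^T/s_i(z)$. By Lemma 2.1(i) applied at $b$, $\|\Lambda\|\le m/\mathrm{dist}(b,\partial K)$. By (4.1),
$$\sum_jw_j\|\Lambda(y_j-z)-mX_2x_j\|\le m\,\langle|T_{ij}-x_i^Tx_j|\rangle\to0.$$
Here $mX_2\to I$, and $\mathrm{dist}(y_j,\partial K)\le s_j(y_j)\le(1-r)\,\mathrm{diam}(K)$. Pass to a subsequence along which $\Lambda\to\Lambda^*$ and $z\to z^*$. Then
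$$\sum_jw_j\,\mathrm{dist}\big(x_j,\Lambda^*(\partial K-z^*)\big)\to0.$$
By weak convergence, the compact set $\Lambda^*(\partial K-z^*)$ contains the unit sphere. Thus $\Lambda^*$ is invertible, and $\Lambda^*(K-z^*)$ is a convex body whose boundary contains the unit sphere. Such a body is the unit ball. **Q.E.D.**

## 5 Volume Reduction

In this section $\Omega$ is the polytope described by the columns. We cut it through a $\tau$-center $\bar y$ in an arbitrary direction $a\neq0$, and obtain
$$\Omega^+=\{y\in\Omega:a^Ty\le a^T\bar y\}.$$

**Lemma 5.1** *Let $0<r<1$ and $\tau<f(r)$. Use the weights of Theorem 4.1, with $b$ the center of gravity of $\Omega$. Then*
$$\mathrm{vol}(\Omega^+)\le\big(1-\tfrac13(1-r)^m\big)\mathrm{vol}(\Omega).$$

**Proof.** Write $\bar y=(1-r)b+rv$. Theorem 4.1 gives $s_j(v)>0$ for all $j$, so $v\in\Omega$. The body $(1-r)\Omega+rv$ is then contained in $\Omega$ and has center of gravity $\bar y$. By Grünbaum's theorem, the cut removes at least a third of it. **Q.E.D.**

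For somewhat smaller $\tau$, John's weights give a reduction that does not depend on the dimension. The measure of progress is that of [18].

**Lemma 5.2** *Let $0<r<1$ and $\tau\le g(-r)/m$. Use the weights (2.2), taken in coordinates where the largest ellipsoid in $\Omega$ is the unit ball. Then passing from $\Omega$ to $\Omega^+$ lowers the logarithm of the volume of the largest inscribed ellipsoid by at least $g((r-1)/2)$.*

**Proof.** Work in those coordinates, with $\|a_j\|=\|a\|=1$. By (2.2) the origin is a center. By (2.1) and (2.2),
$$\gamma_w(\bar y)=\sum_jw_jg(a_j^T\bar y)\ge\frac{g(-\|\bar y\|)}{m}.$$
Hence $\|\bar y\|\le r$.

Let $\{d+Qv:\|v\|\le1\}\subset\Omega^+$, with $Q$ symmetric positive definite, and let $F$ be the Frobenius norm of $I-Q$. For $w_j>0$ put
$$\sigma_j=s_j(d+Qa_j)=a_j^T(I-Q)a_j-a_j^Td\ \ge\ 0,$$
and let $\Delta=m\sum_jw_j\sigma_j=m-\mathrm{tr}\,Q$. From (2.2),
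$$d=m\sum_jw_j\big(a_j^T(I-Q)a_j\big)a_j-m\sum_jw_j\sigma_ja_j.$$
By the Cauchy–Schwarz inequality and (2.2), the first term has norm at most $(m\sum_jw_j\|(I-Q)a_j\|^2)^{1/2}=F$. Thus $\|d\|\le F+\Delta$. The point $d+Qa$ satisfies the cut, so $a^Td+a^TQa\le r$, and
$$1-r\le F+\|d\|\le2(F+\Delta).$$
Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $I-Q$. The function $t\mapsto g(-t)$ has slope between $0$ and $1$ for $t\ge0$. Together with (2.1), this gives
$$-\ln\det Q=\Delta+\sum_ig(\mu_i)\ge\Delta+g(-F)\ge g(-F-\Delta)\ge g((r-1)/2).$$
**Q.E.D.**

## 6 The Cutting Plane Method from Inexact Centers: Convergence and Complexity

Let $\tau>0$. The method is that of [6], with weights added and with the centering condition replaced by a bound on the gap.

- **Step 0**

  Describe $\Omega^0$ by the $2m$ columns $y_i$ and $1-y_i$, and set $k=0$.

- **Step 1**

  Choose a weight vector $w^k$ on the $n=2m+k$ columns of $\Omega^k$. Let $y^k$ be any $\tau$-center of $\Omega^k$ for $w^k$, and call the oracle at $y^k$.

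  If $y^k\in\mathrm{int}(\Gamma)$, stop. Otherwise form $\Omega^{k+1}$ by adding the column $s_{n+1}(y)=a_{n+1}^T(y^k-y)$, where $a_{n+1}$ is the answer of the oracle.

- **Step 2**

  Increase $k$ by one and repeat Step 1.

A rule for choosing the weights *tolerates* $\tau$ if the method stops for every $\Gamma$ with nonempty interior, every oracle, and every choice of the $\tau$-centers. For a random rule we require this with probability one. The centers and cuts may then depend on all past and present draws, but not on future ones.

**Theorem 6.1** *There is a rule that tolerates $\tau$ if and only if $\tau<\tau_m$. More precisely:*

*i) Let $\tau\ge\tau_m$ and let $\Gamma$ be any closed ball in $\Omega^0$. Whatever the weights, the $\tau$-centers can be chosen so that the method never stops.*

*ii) Let $\tau<\tau_m$, and choose $r<1$ with $f(r)>\tau$. With the weights of Lemma 5.1, the number of cuts is at most*
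$$\frac{3m}{(1-r)^m}\,\ln\frac{\sqrt m}{2\epsilon}.$$

*iii) Let $\tau<(1-\ln2)/m$, and define $0<r<1$ by $r-\ln(1+r)=m\tau$. With the weights of Lemma 5.2, the number of cuts is at most*
$$\frac{m}{g((r-1)/2)}\,\ln\frac1{2\epsilon}.$$
*In particular, it is $O(m\ln(1/\epsilon))$ for $\tau\le0.3/m$.*

**Proof.**
i) It suffices to find a $\tau_m$-center outside $\mathrm{int}(\Gamma)$ at each iteration. Let $z$ be a center of $\Omega^k$ for $w^k$. If $z\in\mathrm{int}(\Gamma)$, Lemma 4.2 provides one. Otherwise $z$ is a limit of points of $\mathrm{int}(\Omega^k)\setminus\mathrm{int}(\Gamma)$. (When $z\in\partial\Gamma$, note that all but finitely many points of $\partial\Gamma$ are interior to $\Omega^k$.) Those close enough to $z$ are $\tau_m$-centers.

ii) We have $\mathrm{vol}(\Omega^0)=1$, and $\Omega^k\supset\Gamma$ contains a cube of side $2\epsilon/\sqrt m$. By Lemma 5.1,
$$(2\epsilon/\sqrt m)^m\le\exp(-k(1-r)^m/3).$$

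iii) The largest ellipsoid in $\Omega^0$ is a ball of radius $1/2$, and $\Omega^k$ contains a ball of radius $\epsilon$. Apply Lemma 5.2. **Q.E.D.**

The weights in part (ii) come from a fixed point argument. One might suspect that $\tau_m$ can be reached only by a rule that knows the geometry of $\Omega^k$ in detail. This is not so. Consider the following **sampling rule**. At each iteration draw an integer $N\ge1$ with probability $2^{-N}$. Then draw $N$ of the $n$ columns uniformly, with replacement. If column $j$ is drawn $N_j$ times, set
$$w_j=\Big(1-\frac1n\Big)\frac{N_j}N+\frac1{n^2}.$$

**Theorem 6.2** *The sampling rule tolerates every $\tau<\tau_m$.*

**Proof.** Let $b$ be the center of a ball of radius $\epsilon$ in $\Gamma$. Choose $r<1$ and $0<\lambda\le(1-r)/2$ such that
$$\tau+4\lambda-2\ln(1-\lambda)<f(r).\tag{6.1}$$
For $y\in\Omega^k$ write $y_\lambda=(1-\lambda)y+\lambda b$. All slacks at $y_\lambda$ lie in $[\lambda\epsilon,\sqrt m]$. Let $L$ be the maximum of $|\ln t|$ on this interval.

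Every column has a unit gradient and vanishes somewhere in the cube. Partition the compact set of such affine functions into $M$ cells, so that two functions in the same cell differ by at most $\lambda^2\epsilon$ on the cube. Fix an integer $N\ge2ML/\lambda$.

*Claim.* Suppose that $n\ge4L/\lambda$, and that $\mathcal F$ is a nonempty set of cells, each containing at least $\xi n>0$ of the present columns. Then, with conditional probability at least $(\xi/2)^N$, the iteration stops or produces a column outside the cells of $\mathcal F$.

To prove the claim, pick one present column $s_C$ in each $C\in\mathcal F$. Apply Theorem 4.1 to $\Omega^k$ and these columns, and call the resulting weight vector $v$. Choose integers $N_C\ge0$ with sum $N$ and $|N_C/N-v_C|\le1/N$. With probability at least $(\xi/2)^N$, the sample has size $N$ and contains $N_C$ draws from each $C\in\mathcal F$. In that event the weights $w$ of the iteration satisfy
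$$|\phi_w(y_\lambda)-\phi_v(y_\lambda)|\le\frac{2L}n+\frac{\lambda^2\epsilon}{\lambda\epsilon}+\frac{ML}N\le2\lambda\qquad(y\in\Omega^k).$$
Both potentials also satisfy $\phi(y_\lambda)\ge\phi(y)+\ln(1-\lambda)$. Let $z$ be a center for $v$, and let $y=y^k$. Then
$$\begin{aligned}
\phi_v(y_\lambda)&\ge\phi_w(y)+\ln(1-\lambda)-2\lambda\\
&\ge\phi_w(z_\lambda)-\tau+\ln(1-\lambda)-2\lambda\\
&\ge P_v-\tau+2\ln(1-\lambda)-4\lambda.
\end{aligned}$$
By (6.1) and Theorem 4.1, $s_C(y_\lambda)>(1-r)s_C(b)$. Hence
$$s_C(y)>(1-r-\lambda)s_C(b)\ge\lambda\epsilon>\lambda^2\epsilon\qquad(C\in\mathcal F).$$
The new column vanishes at $y$, so it lies in no cell of $\mathcal F$. This proves the claim.

Let $\mathcal A$ be the event that the method never stops. We show by induction on $l$ that there is a constant $\xi_l>0$ with the following property: almost surely on $\mathcal A$, for all large $n$, at least $l$ cells each contain at least $\xi_ln$ of the first $n$ columns. For $l=1$ take $\xi_1=1/M$.

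For the inductive step, suppose that $l$ such cells exist when there are $n\ge4L/\lambda$ columns, and let $\mathcal F$ consist of them. In each of the next $n$ iterations the claim applies with $\xi=\xi_l/2$, and gives probability at least $p=(\xi_l/4)^N$. By Azuma's inequality, the probability that the method survives these iterations with fewer than $pn/2$ new columns outside $\mathcal F$ is at most $\exp(-p^2n/8)$. These bounds are summable in $n$. By the Borel–Cantelli lemma, almost surely on $\mathcal A$ and for all large $n$, a further cell contains at least $pn/(2M)$ of the first $2n$ columns. We may therefore take $\xi_{l+1}=\frac13\min\{\xi_l,p/(2M)\}$, which covers both $2n$ and $2n+1$ columns.

For $l=M+1$ the property forces $\mathcal A$ to have probability zero. **Q.E.D.**

We turn last to equal weights, the case treated in [6]. The proof adapts the determinant argument of Nesterov [14] and of [6].

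**Theorem 6.3** *The rule $w_j=1/n$ tolerates every $\tau<1/(2m(m+1)^2)$.*

**Proof.** Suppose that the method never stops. Then $K=\bigcap_k\Omega^k$ is a convex body. Let $b$ be its center of gravity, and rescale the columns so that $s_j(b)=1$. The vectors $a_j$ remain bounded. By the theorem of Minkowski and Radon, $s_j\le m+1$ on $K$. Choose $L>m+1$ and $\theta$ with $2\tau mL^2<\theta<1$. Since $\Omega^k\to K$, all columns are at most $L$ on $\Omega^k$ once $k$ is large.

For such $k$, with $n=2m+k$, let
$$\Phi_n=\sum_{j\le n}\ln s_j,\qquad\Pi_n=\max_{\Omega^k}\Phi_n,\qquad B_n=\sum_{j\le n}a_ja_j^T,\qquad\omega_n=a_{n+1}^TB_n^{-1}a_{n+1}.$$
Note that $\Pi_n\ge\Phi_n(b)=0$. Let $z$ be the analytic center of $\Omega^k$, and put $t(y)=\|B_n^{1/2}(y-z)\|/L$. Since $-\nabla^2\Phi_n\succeq B_n/L^2$,
$$\Phi_n(y)\le\Pi_n-t(y)^2/2.$$
In particular $t(y^k)^2\le2\tau n$. For $y\in\Omega^{k+1}$,
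$$s_{n+1}(y)^2\le L^2\omega_n\big(t(y^k)+t(y)\big)^2\le L^2\omega_n(1+2\tau n)(1+t(y)^2).$$
Since $\ln(1+t^2)\le t^2$, the last two displays give
$$2(\Pi_{n+1}-\Pi_n)\le\ln\big(L^2(1+2\tau n)\omega_n\big).$$

Let $\ell_n=\ln(1+\omega_n)=\ln\det B_{n+1}-\ln\det B_n$. Using $\omega_n\le\ell_n\exp(\ell_n)$ and $\ln x\le x-1$, we find $n_0$ such that for $n\ge n_0$
$$2(\Pi_{n+1}-\Pi_n)\le\big(L^2(1+2\tau n)+1\big)\ell_n-1\le\frac{\theta n}m\ell_n-1.$$
Divide by $n$ and sum from $n_0$ to $N$. Summation by parts and $\Pi_n\ge0$ show that the left side is at least $-2\Pi_{n_0}/n_0$. Since the $a_j$ are bounded, $\sum_{n=n_0}^N\ell_n\le m\ln N+O(1)$. The right side is therefore at most $(\theta-1)\ln N+O(1)$, a contradiction as $N\to\infty$. **Q.E.D.**

Theorem 6.1 determines the critical error in every dimension $m\ge2$ when the weights are free. For equal weights, Theorems 6.1(i) and 6.3 leave a gap, and we have not determined the exact value. Our complexity estimates count oracle calls only. We give no efficient procedure for computing the weights of Theorem 4.1, and no rate for the sampling rule. We also do not know whether the number of calls can be made polynomial in $m$ and $\ln(1/\epsilon)$ when $\tau$ is an arbitrary fixed fraction of $\tau_m$.
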